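# Local Minima of the Energy Bellman Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy Bellman residual minimization (EBRM) learns return distributions by minimizing the energy distance between the two sides of the distributional Bellman equation. Its known guarantees concern the global minimizer, whereas implementations move $K$ particles by gradient steps on a nonconvex loss. We ask what such local methods can find. Computing the global minimizer is NP-hard, even in the tabular case. Nevertheless, for scalar rewards, every local minimizer has Wasserstein inaccuracy at most $D\kappa/K$, where $D$ is the range of the return and $\kappa$ is the concentrability coefficient divided by $(1-\gamma)^2$. This order is attained, although global minimizers achieve $D\sqrt\kappa/K$. For rewards with bounded densities, gradient descent reaches the corresponding residual level from every initialization, at a rate $O(1/T)$ that is free of the numbers of states and particles. For $d$-dimensional rewards, relocating one particle at a time attains the optimal energy rate $K^{-1-1/d}$. For convex constrained models, spurious minima survive realizability, and with $m$-step residuals their worst inaccuracy has exact order $\gamma^{2m}$.

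## 1 INTRODUCTION

Distributional reinforcement learning estimates the law of the discounted return (Bellemare et al., 2017). For off-policy evaluation, Hong, Qi and Wong (2024) proposed to minimize the expected energy distance between a candidate $\Upsilon$ and its Bellman update $\mathcal T^\pi\Upsilon$. They proved that a small residual implies a small inaccuracy, and derived statistical error bounds without Bellman completeness.

Those bounds describe a global minimizer. The neural network experiments of that paper represent each distribution by five particles and train them with Adam, which is a local method. This paper studies the gap between the two.

### 1.1 Optimizing Both Sides Of The Bellman Equation

For expected returns, the tabular Bellman residual is a convex quadratic, so residual gradient descent (Baird, 1995) meets no spurious minima. Lee and Yang (2026) study the nonconvex residual that arises in control.

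On the real line, the energy distance to a *fixed* target is convex in the ordered particles (Hertrich et al., 2023), and its gradient is a multiple of the quantile regression gradient (Lhéritier and Bondoux, 2022). Recent work on energy flows and on kernel discrepancy landscapes also fixes the target (Rosenzweig et al., 2026; Logarajah et al., 2026).

In EBRM each particle also belongs to the targets of all its predecessors. The self-interaction of these moving targets is concave, and ordering the particles no longer restores convexity.

### 1.2 Guarantees For Particle Methods

Existing convergence results avoid this difficulty by freezing the target in each update. Quantile temporal difference learning converges to fixed points with Wasserstein inaccuracy at most $D/\{2K(1-\gamma)\}$ (Dabney et al., 2018; Rowland et al., 2024). Cheng and Zhang (2026) give statistical rates for the quantile approach. For multi-dimensional rewards, randomized particle dynamic programming attains energy inaccuracy $\tilde O(1/K)$ (Wiltzer et al., 2024). None of these results describes the local minimizers of the residual.

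### 1.3 Role Of The Step Level

Hong et al. (2024) introduced $m$-step residuals to handle non-realizability. In one numerical example (their Appendix C.2.2), they also observed that a larger $m$ makes a bad local minimizer less likely to be selected. We quantify this effect for particle models, and show that in constrained models no finite $m$ removes all spurious minima.

### 1.4 Summary

The results are as follows. (1) Global minimization is NP-hard (Section 2). (2) We determine the worst inaccuracy of a local minimizer up to a universal constant (Section 3). (3) Residual gradient descent converges globally to that level (Section 4). (4) We obtain optimal rates for multi-dimensional rewards and for constrained multi-step models (Section 5). Table 1 compares the settings.

**Table 1:** Scope of guarantees for particle methods.

| Result | Bellman equation | Differentiates the target | Covers an iterative or local method |
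|---|:-:|:-:|:-:|
| Fixed-target flows (Hertrich et al., 2023) | ✗ | ✗ | ✓ |
| Quantile learning (Rowland et al., 2024) | ✓ | ✗ | ✓ |
| Randomized particles (Wiltzer et al., 2024) | ✓ | ✗ | ✓ |
| EBRM (Hong et al., 2024) | ✓ | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ |

## 2 ENERGY BELLMAN RESIDUAL OF A PARTICLE MODEL

### 2.1 Background

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, let $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The environment and the target policy $\pi$ define a kernel $\mathsf P(dr,x'\mid x)$ for the reward and the next state-action pair. Its transition matrix is $P$.

The Bellman update $\mathcal T^\pi\Upsilon(x)$ is the law of $R+\gamma Z'$, where $(R,X')\sim\mathsf P(\cdot\mid x)$ and, given these, $Z'\sim\Upsilon(X')$. Its fixed point $\Upsilon_\pi$ is the collection of return distributions. Rewards are scalar except in Section 5.1.

**Assumption 2.1.** There are compact intervals $I_x$ of length at most $D$ such that $r+\gamma I_{x'}\subseteq I_x$ for $\mathsf P(\cdot\mid x)$-almost every $(r,x')$.

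This assumption is in force throughout. It implies that $\Upsilon_\pi(x)$ is supported on $I_x$. For rewards in $[0,1]$, one can take every $I_x=[0,H]$. An interval may also be a point. In particular, our examples use a terminal pair $\dagger$, which is absorbing, pays zero and has $I_\dagger=\{0\}$.

The *free particle model* is
$$\Upsilon_z(x)=\frac1K\sum_{i=1}^K\delta_{z_{x,i}},\qquad z\in\mathcal Z:=\prod_x I_x^K .$$
For independent $Z,Z'\sim\mu$ and $Y,Y'\sim\nu$, the energy distance is
$$\mathcal E(\mu,\nu)=2\mathbb E|Z-Y|-\mathbb E|Z-Z'|-\mathbb E|Y-Y'| .$$

Let $b$ be the data distribution on $\mathcal X$, written as a row vector. We write $\bar{\mathcal E}$ and $\overline{\mathbb W}_1$ for the $b$-averages of the energy and Wasserstein-1 distances, and $\mathcal E_\infty$ and $\mathbb W_{1,\infty}$ for their maxima over $x$.

Let $F_x$ and $\tilde F_x$ be the distribution functions of $\Upsilon_z(x)$ and $\mathcal T^\pi\Upsilon_z(x)$, and put $g_x=F_x-\tilde F_x$. By the Cramér representation (Székely and Rizzo, 2013), the EBRM objective is
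$$L(z):=\bar{\mathcal E}(\Upsilon_z,\mathcal T^\pi\Upsilon_z)=2\sum_x b(x)\int g_x(t)^2\,dt. \tag{1}$$
Since $b$ and $\mathsf P$ are arbitrary, (1) includes the empirical objective.

Define
$$q=\sum_{t\ge0}\gamma^t bP^t,\qquad w=b+\gamma bP,\qquad C=\frac1H\max_x\frac{q(x)}{b(x)},\qquad \kappa=CH^2,$$
with $0/0=0$. Here $C\in[1,\infty]$ is the discounted concentrability coefficient. It is at most the coefficient $C_{\sup}=\sup_{t\ge0}\max_x (bP^t)(x)/b(x)$ of Hong et al. (2024). Since $\sum_xq(x)=H$, we have $\sum_x q(x)^2/b(x)\le\kappa$.

### 2.2 Hardness Of Global Minimization

The following result is proved in Appendix A.2.

**Theorem 2.2 (Hardness).** For every fixed $K\ge1$ and rational $\gamma\in(0,1)$, it is NP-hard to compute a global minimizer of the empirical objective (1) from a dataset and the intervals $I_x$.

This leads to our main question:

> *How inaccurate can a local minimizer of the energy Bellman residual be?*

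## 3 LOCAL MINIMIZERS

### 3.1 Bound For Every Local Minimizer

Call $z$ a *coordinatewise local minimizer* if no sufficiently small feasible displacement of a single particle decreases $L$. Every local minimizer has this property. The proof of the next theorem is in Appendix A.3.

**Theorem 3.1 (Inaccuracy of local minimizers).** Every coordinatewise local minimizer satisfies $b(x)\|g_x\|_\infty\le q(x)/K$ for all $x$. Consequently,
$$L(z)\le L_K:=2D\min\Big\{\frac{\kappa}{K^2},\frac HK\Big\},\qquad 
\mathbb W_{1,\infty}(\Upsilon_z,\Upsilon_\pi)\le\frac{D\kappa}{K},\qquad 
\mathcal E_\infty(\Upsilon_z,\Upsilon_\pi)\le\frac{8D\kappa^2}{K^2}.$$

The proof is a maximum principle. The largest value of $g_x$ occurs at a particle. That particle can stay in place only if its predecessors push back, and their influence is discounted by $\gamma$.

The theorem needs neither realizability nor smooth rewards, and the bound $L\le 2DH/K$ needs no coverage. It also applies to local minimizers in the parameters of any model whose map into $\mathcal Z$ is open.

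### 3.2 Sharpness

The next theorem, proved in Appendix A.4, separates local from global minimizers.

**Theorem 3.2 (Price of local minimization).**

(a) We have $\min L\le D/(2K^2)$, and every global minimizer satisfies $\overline{\mathbb W}_1(\Upsilon_z,\Upsilon_\pi)\le D\sqrt\kappa/(2K)$.

(b) Let $\gamma\ge1/2$, $C_0\ge8$, $K\ge2$ and $\kappa_0=C_0H^2$. There is an instance with $C\le C_0$ and a local minimizer $z$ such that, for a universal $c>0$,
$$\overline{\mathbb W}_1(\Upsilon_z,\Upsilon_\pi)\ge cD\min\{1,\kappa_0/K\},\qquad 
\bar{\mathcal E}(\Upsilon_z,\Upsilon_\pi)\ge cD\min\{1,\kappa_0/K\}^2 .$$
If $K\ge\kappa_0$, then also $L(z)\ge cD\kappa_0/K^2$.

Thus, in this range of $\gamma$ and $C$, order $\kappa/\varepsilon$ particles are necessary and sufficient for all local minimizers to have Wasserstein inaccuracy $\varepsilon D$ when $\varepsilon$ is small. For global minimizers, order $\sqrt\kappa/\varepsilon$ particles suffice. The worst local minimizer also exceeds the quantile fixed-point bound of Section 1.2 by a factor of order $CH$.

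### 3.3 Statistical Error Bound

Suppose that we observe $N$ independent transitions with starting pairs drawn from $b$, and form (1) from the empirical frequencies. Put $p_{\min}=\min_x b(x)$. Appendix A.5 proves the following.

**Corollary 3.3.** Let $\delta\in(0,1)$ and $Np_{\min}\ge8\log(2|\mathcal X|/\delta)$. With probability at least $1-\delta$, every coordinatewise local minimizer of the empirical objective satisfies
$$\mathcal E_\infty(\Upsilon_z,\Upsilon_\pi)\le 64DH^2\left\{\frac{H^2}{p_{\min}^2K^2}+\frac{\log(2|\mathcal X|/\delta)}{Np_{\min}}\right\}.$$

Theorem 3.3 of Hong et al. (2024) gives $\tilde O(N^{-1/2})$ for the global minimizer over a general realizable model. Parametric rates are known for the nonparametric plug-in estimator (Zhang et al., 2023). The corollary shows that every local minimizer attains the parametric energy rate $1/N$ once $K\gtrsim\sqrt N$.

## 4 RESIDUAL GRADIENT DESCENT

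Theorem 3.1 does not exclude saddle points or long plateaus. We now control these as well.

### 4.1 Forces On The Two Sides

Call $x$ *active* if $b(x)>0$ and $I_x$ is not a point. Only active pairs contribute to (1).

**Assumption 4.1.** For every active $x$, the law of the reward given $x$ and the next pair has a density bounded by $M$.

Rank the particles at $x$ in increasing order, breaking ties by index, and put $\tau_{x,i}=(\operatorname{rank}(i)-\tfrac12)/K$. Let $\alpha_{x,i}=\tau_{x,i}-\tilde F_x(z_{x,i})$ for active $x$, and $\alpha_{x,i}=0$ otherwise. Define
$$f_{x,i}=b(x)\alpha_{x,i}-\gamma\sum_y b(y)\int g_y(r+\gamma z_{x,i})\,\mathsf P(dr,x\mid y).$$
Away from ties, $\partial L/\partial z_{x,i}=-4f_{x,i}/K$. Thus $\alpha$ is the force on the left side of the Bellman equation, and $-g$ is the force on the right side.

The next lemma, proved in Appendix B.1, shows that $\alpha$ and $g$ have almost the same distribution. Since the second force is multiplied by $\gamma$, it cannot cancel the first unless both are small.

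**Lemma 4.2.** Suppose that Assumption 4.1 holds, $x$ is active and $Y\sim\mathcal T^\pi\Upsilon_z(x)$. Then
$$g_x(Y)\overset{d}{=}\alpha_{x,J}+U,$$
where $J$ and $U$ are independent and uniform on $\{1,\dots,K\}$ and $[-\frac1{2K},\frac1{2K}]$. Moreover, for every $\lambda\ge0$,
$$\mathbb E(|g_x(Y)|-\lambda)_+\ge\tfrac12(\|g_x\|_\infty-\lambda)_+^2.$$

### 4.2 Global Convergence

Consider projected gradient descent with one constant step size per pair:
$$z_{x,i}\leftarrow\operatorname{Proj}_{I_x}\Big(z_{x,i}+\frac{f_{x,i}}{2Mw(x)}\Big). \tag{2}$$
All particles are updated simultaneously. Pairs with $w(x)=0$ do not affect $L$ and are left unchanged. Appendix B.2 proves the following.

**Theorem 4.3 (Global convergence).** Under Assumption 4.1, from every initialization, the $T$-th iterate of (2) satisfies
$$L(z^T)\le L_K+\frac{192MD^2H^2}{T},\qquad 
\overline{\mathbb W}_1(\Upsilon_{z^T},\Upsilon_\pi)\le\frac{D\kappa}{K}+10H\sqrt{\frac{\kappa MD^3}{T}} .$$

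The optimization term in the first bound does not depend on $|\mathcal X|$, $K$ or $C$. No lower bound on any density is required.

Empirical rewards are atomic, so they violate Assumption 4.1. A small perturbation of the rewards repairs this (Appendix B.3).

**Corollary 4.4.** Let the rewards be arbitrary and let $\varepsilon\in(0,1)$. Put $h=\varepsilon D/(3H)$. Add independent $\mathrm{Unif}[0,h]$ noise to the rewards at active pairs, and extend each nondegenerate interval to the right by $hH$. Run (2) on this instance with $M=1/h$. If $K\ge6\kappa/\varepsilon$, then $O(\kappa H^3/\varepsilon^3)$ iterations give $\overline{\mathbb W}_1(\Upsilon_z,\Upsilon_\pi)\le\varepsilon D$ for the original target.

## 5 MULTI-DIMENSIONAL AND MULTI-STEP SETTINGS

### 5.1 Multi-dimensional Rewards

Now let rewards lie in $\mathbb R^d$, and use the Euclidean norm in $\mathcal E$. In Assumption 2.1, let the $I_x$ be compact sets of diameter at most $D$.

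The preceding proofs use the order of the real line, and we make no claim about infinitesimal moves when $d\ge2$. We instead allow a *relocation*, which moves one particle to any point of its set $I_x$. Finding the best relocation of a given particle is a problem in only $d$ variables. Put $\kappa_{\sup}=C_{\sup}H^2$.

**Theorem 5.1 (Inaccuracy in every dimension).** If no relocation decreases $L(z)$, then
$$\bar{\mathcal E}(\Upsilon_z,\Upsilon_\pi)\le c_dD\Big(\frac{\kappa_{\sup}}K\Big)^{1+1/d},\qquad 
\overline{\mathbb W}_1(\Upsilon_z,\Upsilon_\pi)\le c_dD\Big(\frac{\kappa_{\sup}}K\Big)^{1/d},$$
where $c_d$ depends only on $d$. From any initialization, the same bounds hold after $\lceil|\mathcal X|K\log(2K^2)\rceil$ steps that each perform the best relocation. No $K$-particle method can improve either exponent of $K$.

For fixed $d$, this improves the dependence on $K$ in the $\tilde O(1/K)$ guarantee of Wiltzer et al. (2024). The proof, in Appendix C.1, uses an exchange argument of the kind familiar from optimal design (Fedorov, 1972).

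### 5.2 Constrained Models And The Step Level

Return to scalar rewards, and let $L^{(m)}(z)=\bar{\mathcal E}(\Upsilon_z,(\mathcal T^\pi)^m\Upsilon_z)$. The operator $(\mathcal T^\pi)^m$ is a Bellman operator with discount $\gamma^m$ and transition matrix $P^m$. Theorem 3.1 therefore applies to $L^{(m)}$, with $\kappa$ at most
$$\frac{1+(C_{\sup}-1)\gamma^m}{(1-\gamma^m)^2}.$$
This tends to one as $m$ grows.

Next restrict $z$ to a convex set $\mathcal Q\subseteq\mathcal Z$ of ordered arrays, so that $z_{x,1}\le\dots\le z_{x,K}$. Examples include state aggregation and non-crossing quantiles that are linear in features. Let $C_m=\max_x(bP^m)(x)/b(x)$. Appendix C.2 proves the following.

**Theorem 5.2 (Constrained models).**

(a) Every local minimizer $z$ of $L^{(m)}$ on $\mathcal Q$ satisfies
$$\bar{\mathcal E}(\Upsilon_z,\Upsilon_\pi)\le\inf_{z'\in\mathcal Q}\bar{\mathcal E}(\Upsilon_{z'},\Upsilon_\pi)+12D\gamma^m .$$

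(b) If $\mathcal Q$ realizes $\Upsilon_\pi$ and $C_m\gamma^m\le1/16$, every such minimizer satisfies $\bar{\mathcal E}(\Upsilon_z,\Upsilon_\pi)\le32C_mD\gamma^{2m}$.

(c) For every $\gamma$, every $m$ and every even $K\ge4\gamma^{-m}$, there is a realizable one-parameter affine model with $C_m\le4$ that has a strict interior local minimizer of inaccuracy $\bar{\mathcal E}\ge D\gamma^{2m}/256$.

The inaccuracy in (c) does not vanish as $K\to\infty$. Hence realizability, which suffices for the statistical theory of EBRM, does not rule out spurious minima even in affine models.

## A PROOFS FOR SECTIONS 2 AND 3

### A.1 From Residual To Inaccuracy

In every dimension, $\mathbb W_1$ and $\sqrt{\mathcal E}$ come from norms on signed measures of total mass zero. Pushing forward by $u\mapsto r+\gamma u$ multiplies these norms by $\gamma$ and $\sqrt\gamma$, respectively. Let $(\eta,\beta)$ be $(\mathbb W_1,\gamma)$ or $(\sqrt{\mathcal E},\sqrt\gamma)$. Convexity of norms gives the standard inequality
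$$\eta\{\mathcal T^\pi\Upsilon(x),\mathcal T^\pi\Upsilon'(x)\}\le\beta\sum_yP(x,y)\,\eta\{\Upsilon(y),\Upsilon'(y)\}. \tag{3}$$
Combining it with the triangle inequality and iterating,
$$\eta\{\Upsilon_z(x),\Upsilon_\pi(x)\}\le\sum_{t\ge0}\beta^t\sum_yP^t(x,y)\,\eta\{\Upsilon_z(y),\mathcal T^\pi\Upsilon_z(y)\}. \tag{4}$$
We will use $1/(1-\sqrt\gamma)\le2H$.

On the line, the Wasserstein residual at $y$ is $\|g_y\|_1\le\sqrt D\|g_y\|_2$. Averaging (4) over $b$ and applying Cauchy–Schwarz gives
$$\overline{\mathbb W}_1(\Upsilon_z,\Upsilon_\pi)\le\sqrt D\sum_yq(y)\|g_y\|_2\le\sqrt{\kappa DL(z)/2}. \tag{5}$$

### A.2 Proof Of Theorem 2.2

We reduce from unweighted maximum cut, which is NP-hard (Garey et al., 1976). Given a graph $(V,E)$ with $E\neq\varnothing$, use one action and the following states in addition to $\dagger$.

- Each vertex $v$ has $I_v=[0,1]$. It terminates with reward $0$ with probability $1/(2K)$, and with reward $1$ otherwise.
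- Each edge $e=\{u,v\}$ has two states $e^0,e^1$, with intervals $[0,\gamma]$. Each moves to $u$ and to $v$ with probability $1/4$ apiece and zero reward. State $e^j$ terminates with reward $0$ with probability $j/(2K)$. With the remaining probability it terminates with reward $\gamma$.

A dataset with $4K$ transitions from each edge state and $4K|E|$ from each vertex has exactly this empirical kernel.

For $t\in[0,1)$, put $k_v(t)=KF_v(t)$ and $k_{e^j}(t)=KF_{e^j}(\gamma t)$. Then $L$ is a known positive multiple of $\int_0^1\Psi(k(t))\,dt$, where
$$\Psi(k)=|E|\sum_v\big(k_v-\tfrac12\big)^2+\gamma\sum_{e=\{u,v\}}\sum_{j=0}^1\Big(k_{e^j}-\frac j2-\frac{k_u+k_v}4\Big)^2 .$$
Every constant vector $k$ with entries in $\{0,\dots,K\}$ is obtained by placing particles at the endpoints of their intervals. So at a global minimizer, $k(t)$ minimizes $\Psi$ for almost every $t$. By right continuity, $k(0)$ does too.

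Relative to $k=0$, an entry $k_v\ge2$ increases the first term by at least $2|E|$. This exceeds the whole second term at $k=0$, so minimizers have all $k_v\in\{0,1\}$. After optimizing $k_{e^0}$ and $k_{e^1}$, an edge contributes $\gamma/8$ if $k_u\ne k_v$, and $\gamma/4$ otherwise. Hence $(k_v(0))_{v\in V}$ is a maximum cut. ∎

### A.3 Proof Of Theorem 3.1

Let $G_x=\sup_t g_x(t)\ge0$. We claim that
$$b(x)G_x\le\gamma\sum_yb(y)G_yP(y,x)+\frac{w(x)}{2K}. \tag{6}$$
This is clear if $G_x=0$, so suppose $G_x>0$. The function $g_x$ is right-continuous and nonpositive before the first particle. It is nonincreasing between particles and after the last one. So $g_x(u)=G_x$ at some particle $u$. Since $g_x(\max I_x)=0$, this particle can move to the right.

Move it to $u+\epsilon$, and put
$$\chi=\mathbf 1_{[u,u+\epsilon)},\qquad h_y(t)=\int\chi\Big(\frac{t-r}\gamma\Big)\mathsf P(dr,x\mid y).$$
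Each $g_y$ changes by $(h_y-\mathbf 1_{y=x}\chi)/K$. We have $0\le h_y\le1$ and $\int h_y=\gamma\epsilon P(y,x)$. Also $(h_y-\mathbf 1_{y=x}\chi)^2\le h_y+\mathbf 1_{y=x}\chi$. Expanding (1), the change $\Delta L$ satisfies
$$0\le\frac{\Delta L}2\le-\frac{2b(x)}K\int_u^{u+\epsilon}g_x+\frac{2\gamma\epsilon}K\sum_yb(y)G_yP(y,x)+\frac{\epsilon w(x)}{K^2}$$
for small $\epsilon$. Dividing by $2\epsilon/K$ and letting $\epsilon\downarrow0$ proves (6).

Iterate (6). Since $w\sum_t\gamma^tP^t=2q-b$, we obtain $b(x)G_x\le q(x)/K$. Reflecting all rewards, intervals and particles through zero preserves $L$, and gives the same bound for $\sup_t(-g_x(t))$. This proves the first assertion.

Now $L\le2D\sum_xb(x)\|g_x\|_\infty^2$. The sum is at most $\sum_xq(x)^2/\{b(x)K^2\}\le\kappa/K^2$. Since $\|g_x\|_\infty\le1$, it is also at most $H/K$. Hence $L\le L_K$.

For the last two bounds, assume $C<\infty$. The support of $b$ is then closed under $P$. Pairs outside it play no role in $L$, and the maxima in $\mathbb W_{1,\infty}$ and $\mathcal E_\infty$ are taken over this support. There we have $\|g_x\|_1\le DCH/K$ and $\|g_x\|_2\le\sqrt D\,CH/K$. Substituting these in (4) finishes the proof. ∎

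### A.4 Proof Of Theorem 3.2

#### A.4.1 Global Minimizers

Map $z$ to the array of left $(i-\frac12)/K$-quantiles of the laws $\mathcal T^\pi\Upsilon_z(x)$. This is the projected operator of Dabney et al. (2018). It is a monotone map of the complete lattice $\mathcal Z$ into itself, so it has a fixed point by Tarski's theorem.

At that point, $F_x(t)$ is a nearest multiple of $1/K$ to $\tilde F_x(t)$. Thus $|g_x|\le1/(2K)$ and $\min L\le D/(2K^2)$. Inequality (5) completes part (a).

#### A.4.2 Construction

The idea is that one heavily weighted state ties together the particles of two successors whose true return distributions differ. Set
$$\ell=\lfloor H\rfloor,\qquad B=\Big\lfloor\frac{C_0H}{32}+\frac12\Big\rfloor,\qquad \epsilon=\frac1{2C_0H}.$$
Since $H\ge2$ and $C_0H\ge16$, we have $\gamma^\ell\ge1/4$, $B\ell\ge\kappa_0/128$ and $\epsilon(2B-1)\le1/32$.

Place sites $t_i=(i-\frac12)D/K$ for $1\le i\le K$, and define
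$$n(t)=\#\{i:t_i\le t\},\qquad \Delta(t)=\min\{n(t),\,K-n(t),\,B\ell\},\qquad n^\pm=n\pm\Delta .$$
At each site $\Delta$ changes by at most one. Hence $n^\pm/K$ are distribution functions on $[0,D]$.

Use one action and the states $o$, $o'$, $\dagger$ and $x_j^\pm$ for $0\le j<\ell$.

- State $o$ moves to $x_0^+$ or $x_0^-$ with equal probability, and $o'$ moves to $x_0^+$.
- State $x_j^\pm$ moves to $x_{j+1}^\pm$ for $j<\ell-1$.
- State $x_{\ell-1}^\pm$ terminates with a reward whose distribution function is $n^\pm/K$.

All other rewards are zero, and all nonterminal intervals are $[0,D]$.

Take $b(o)=b(o')=1/4$ and $b(x_j^\pm)=\epsilon\gamma^j$. The remaining mass, which is at least $3/8$, goes to $\dagger$. By induction, $q(x_j^\pm)\le\gamma^j\{(j+1)\epsilon+3/8\}$. So on the chains $q/b\le H+\frac34C_0H\le C_0H$. The ratio is $1$ at $o$ and $o'$, and at most $8H/3$ at $\dagger$. Hence $C\le C_0$.

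Describe an array by the integer-valued functions
$$k_j^\pm(t)=KF_{x_j^\pm}(\gamma^{\ell-1-j}t),\qquad k_o(t)=KF_o(\gamma^\ell t),\qquad k_{o'}(t)=KF_{o'}(\gamma^\ell t),$$
and put $k_\ell^\pm=n^\pm$. A change of variables gives $L=2\gamma^{\ell-1}K^{-2}\int\Psi(t)\,dt$, where
$$\Psi=\frac\gamma4\Big(k_o-\frac{k_0^++k_0^-}2\Big)^2+\frac\gamma4(k_{o'}-k_0^+)^2+\epsilon\sum_\pm\sum_{j<\ell}(k_{j+1}^\pm-k_j^\pm)^2 .$$

Define $z$ by $k_o=k_{o'}=n$ and $k_j^\pm=\lfloor\{(\ell-j)n+jn^\pm\}/\ell\rfloor$. These are right-continuous step functions that increase from $0$ to $K$, so they define a valid array.

#### A.4.3 Local Minimality

Let $\phi(u)$ be the least sum of squares of $\ell$ integers with sum $u$. It is attained when the integers differ by at most one. The function $\phi$ is even and convex on $\mathbb Z$, with $\phi(u)-\phi(u-1)=2\lceil u/\ell\rceil-1$ for $u\ge1$. At the array $z$, we have $\Psi=2\epsilon\phi(\Delta)$.

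Perturb all particles by less than $D/(8K)$. In the coordinate $t$, the particles of $x_0^\pm$ move by less than half the distance between sites. So at a given $t$, only the particles from one site can cross $t$. The numbers $s^\pm=k_0^\pm(t)-n(t)$ therefore both lie in $\{0,1\}$ or both lie in $\{0,-1\}$.

The last term of $\Psi(t)$ is at least $\epsilon\{\phi(\Delta-s^+)+\phi(\Delta+s^-)\}$. There are two cases.

- If $s^+=s^-$, this is at least $2\epsilon\phi(\Delta)$ by convexity.
- Otherwise exactly one of $s^\pm$ is nonzero, and the last term is at least $2\epsilon\phi(\Delta)-\epsilon(2B-1)$. But $k_0^++k_0^-$ is now odd, so the first term is at least $\gamma/16\ge1/32\ge\epsilon(2B-1)$.

Thus $\Psi(t)$ does not decrease at any $t$, and $z$ is a local minimizer.

#### A.4.4 Inaccuracy

At $o'$, the fitted and true distribution functions differ by $\Delta(t)/K$ at the point $\gamma^\ell t$. At least $\lfloor K/2\rfloor\ge K/3$ integers lie in $[K/4,3K/4]$. Whenever $n(t)$ is one of them,
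$$\Delta(t)/K\ge\min\{1/4,\,B\ell/K\}\ge\tfrac1{128}\min\{1,\kappa_0/K\}.$$
The corresponding points $\gamma^\ell t$ form a set of length at least $D/12$. Since $b(o')=1/4$, both inaccuracy bounds follow. The lower bound on $L(z)$ then follows from (5) and $\kappa\le\kappa_0$. ∎

### A.5 Proof Of Corollary 3.3

Write $\Lambda=\log(2|\mathcal X|/\delta)$, and let $\hat{\mathcal T}$ be the empirical operator. By a Chernoff bound, with probability at least $1-\delta/2$ every count satisfies $N(x)\ge Np_{\min}/2$. On this event, Theorem 3.1 bounds every empirical residual function in absolute value by $2H/(p_{\min}K)$.

Let $\zeta_x$ be the difference between the distribution functions of $\hat{\mathcal T}\Upsilon_\pi(x)$ and $\Upsilon_\pi(x)$. Given the counts, it is a centered average of $N(x)$ independent $[0,1]$-valued functions on $I_x$. Hence $\mathbb E\|\zeta_x\|_2\le\sqrt{D/\{4N(x)\}}$, and one observation changes $\|\zeta_x\|_2$ by at most $\sqrt D/N(x)$.

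By McDiarmid's inequality and a union bound, with conditional probability at least $1-\delta/2$,
$$\|\zeta_x\|_2^2\le\frac D{N(x)}\Big(\frac12+\sqrt{\Lambda/2}\Big)^2\le\frac{4D\Lambda}{Np_{\min}}\qquad\text{for all }x.$$
The triangle inequality and (3), applied to $\hat{\mathcal T}$, now give
$$\sqrt{\mathcal E_\infty(\Upsilon_z,\Upsilon_\pi)/2}\le2H\Big(\frac{2H\sqrt D}{p_{\min}K}+\max_x\|\zeta_x\|_2\Big).$$
Squaring proves the claim. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof Of Lemma 4.2

Drop $x$ and index the particles by rank. Put $u_k=\tilde F(z_k)$, $u_0=0$ and $u_{K+1}=1$. Since $\tilde F$ is continuous, $\tilde F(Y)$ is uniform on $[0,1]$. On the event $u_k<\tilde F(Y)<u_{k+1}$, we have $g(Y)=k/K-\tilde F(Y)$.

For a continuous $\varphi$ with antiderivative $\Phi$, it follows that
$$\mathbb E\varphi(g(Y))=\sum_{k=0}^K\Big\{\Phi\Big(\frac kK-u_k\Big)-\Phi\Big(\frac kK-u_{k+1}\Big)\Big\}=\sum_{k=1}^K\int_{\alpha_k-1/(2K)}^{\alpha_k+1/(2K)}\varphi(s)\,ds .$$
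The second equality regroups the terms by $u_k$, and the two boundary terms $\Phi(0)$ cancel. This proves the identity in law.

The intervals of integration make up the upward jumps of $g$. The function $g$ starts and ends at zero, and it increases only through these jumps. So the intervals cover every nonzero level strictly between $\inf g$ and $\sup g$. Taking $\varphi(s)=(|s|-\lambda)_+$ gives the inequality. ∎

### B.2 Proof Of Theorem 4.3

The argument follows the gradient domination pattern used for policy optimization (Agarwal et al., 2021). Here the domination comes from Lemma 4.2.

#### B.2.1 A Quadratic Upper Bound

We first show that, whenever $z,z+v\in\mathcal Z$,
$$L(z+v)\le L(z)+\frac4K\sum_{x,i}\big\{-f_{x,i}v_{x,i}+Mw(x)v_{x,i}^2\big\}. \tag{7}$$

Fix an active $x$. Draw $(R,X')\sim\mathsf P(\cdot\mid x)$ and independent uniform indices $J,J'$. Put
$$Z=z_{x,J},\quad V=v_{x,J},\quad Y=R+\gamma z_{X',J'},\quad W=\gamma v_{X',J'} .$$
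Given $X'$, the function $s\mapsto\mathbb E(|s-R|\mid X')$ has a $2M$-Lipschitz derivative. So $2\mathbb E|Z-Y|$ increases by at most
$$2\mathbb E[(2\tilde F_x(Z)-1)V]+2\mathbb E[(2F_x(Y)-1)W]+2M\,\mathbb E(V-W)^2 .$$

By convexity of the absolute value, the two self-interactions, which are subtracted in $\mathcal E$, increase by at least $2\mathbb E[(2\tau_{x,J}-1)V]$ and $2\mathbb E[(2\tilde F_x(Y)-1)W]$. For tied particles, we use the sign of the rank difference as the subgradient.

The energy distance at $x$ therefore increases by at most
$$-4\mathbb E[\alpha_{x,J}V]+4\mathbb E[g_x(Y)W]+4M\,\mathbb E(V^2+W^2).$$
Summing with weights $b(x)$ and using $\gamma^2\le\gamma$ proves (7).

Update (2) minimizes the right side of (7) over feasible $v$. In particular, $L$ never increases along the iterates.

#### B.2.2 A Descent Direction

For active $x$, define
$$\lambda_x=\frac{q(x)}{2Kb(x)}\ge\frac1{2K},\qquad u_{x,i}=\Big(|\alpha_{x,i}|+\frac1{2K}-\lambda_x\Big)_+\le|\alpha_{x,i}| .$$
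Put $u_{x,i}=0$ at other pairs, and let $S=K^{-1}\sum_{x,i}b(x)u_{x,i}$. For active $x$ and $Y_x\sim\mathcal T^\pi\Upsilon_z(x)$, Lemma 4.2 gives
$$\tfrac12(\|g_x\|_\infty-\lambda_x)_+^2\le\mathbb E(|g_x(Y_x)|-\lambda_x)_+\le\frac1K\sum_iu_{x,i}. \tag{8}$$

Define
$$\rho_{x,i}=\sum_{y\text{ active}}b(y)\int\big(|g_y(r+\gamma z_{x,i})|-\lambda_y\big)_+\,\mathsf P(dr,x\mid y).$$
By (8), $K^{-1}\sum_{x,i}\rho_{x,i}\le S$. Since $\gamma qP=q-b$, we also have
$$\gamma\sum_{y\text{ active}}b(y)\lambda_yP(y,x)\le\frac{q(x)-b(x)}{2K}.$$
Consequently, whenever $u_{x,i}>0$,
$$\operatorname{sgn}(\alpha_{x,i})f_{x,i}\ge b(x)|\alpha_{x,i}|-\frac{q(x)-b(x)}{2K}-\gamma\rho_{x,i}=b(x)u_{x,i}-\gamma\rho_{x,i}. \tag{9}$$

Let $\sigma=(1-\gamma)S/6$ and $v_{x,i}=(\sigma/M)\operatorname{sgn}(\alpha_{x,i})\mathbf 1\{u_{x,i}>\sigma\}$. This displacement is feasible. Indeed, if $\alpha_{x,i}>\sigma$, then the target puts mass more than $\sigma$ to the right of $z_{x,i}$. The target is supported on $I_x$ and has density at most $M$, so $\max I_x-z_{x,i}>\sigma/M$. The other sign is symmetric.

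By (9) and $\sum_xw(x)\le2$,
$$\frac1K\sum_{x,i}f_{x,i}v_{x,i}\ge\frac\sigma M(S-\sigma-\gamma S)=\frac{5\sigma^2}M,\qquad\frac MK\sum_{x,i}w(x)v_{x,i}^2\le\frac{2\sigma^2}M .$$
Hence one update decreases $L$ by at least $12\sigma^2/M=S^2/(3MH^2)$.

#### B.2.3 Finalizing The Bound

We have $\|g_x\|_\infty\le\min(\lambda_x,1)+(\|g_x\|_\infty-\lambda_x)_+$. Together with (8), this gives
$$L\le4D\sum_{x\text{ active}}b(x)\min(\lambda_x,1)^2+8DS\le L_K+8DS .$$

Let $e_t=L(z^t)-L_K$ and $A=192MD^2H^2$. If $e_t>0$, we have shown that $e_{t+1}\le e_t-e_t^2/A$. If $e_T>0$, then all earlier terms are positive and $1/e_{t+1}\ge1/e_t+1/A$ for $t<T$. Thus $e_T\le A/T$. The Wasserstein bound follows from (5). ∎

### B.3 Proof Of Corollary 4.4

Since $h+\gamma hH=hH$, the extended intervals satisfy Assumption 2.1, with lengths at most $2D$. Assumption 4.1 holds with $M=1/h$, and $\kappa$ is unchanged. The noise changes every return by at most $hH=\varepsilon D/3$. Theorem 4.3 therefore bounds the inaccuracy for the original target by
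$$\frac{\varepsilon D}3+\frac{2D\kappa}K+10D\sqrt{\frac{24\kappa H^3}{\varepsilon T}} .$$
The stated choices of $K$ and $T$ make each term at most $\varepsilon D/3$. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof Of Theorem 5.1

The constant $c_d$ may change from line to line.

#### C.1.1 An Interpolation Inequality

For laws $\mu,\nu$ on a set of diameter at most $D$,
$$\mathbb W_1(\mu,\nu)\le c_d\{D^d\,\mathcal E(\mu,\nu)\}^{1/(d+1)}. \tag{10}$$
We include the standard smoothing proof. It uses the fact that $\mathcal E(\mu,\nu)$ is a constant multiple of $\int|\hat\mu(\xi)-\hat\nu(\xi)|^2\|\xi\|^{-d-1}d\xi$ (Székely and Rizzo, 2013).

Let $\varphi$ be 1-Lipschitz and vanish at a point $u_0$ of the set. Clip it between $\pm(2D-\|u-u_0\|)_+$. This preserves its values on the set and its Lipschitz bound, and ensures $\|\nabla\varphi\|_2\le c_dD^{d/2}$.

Gaussian smoothing at scale $h$ changes $\varphi$ by at most $h\sqrt d$. Apply Cauchy–Schwarz in Fourier space to the smoothed function, using $\|\xi\|^{d-1}e^{-h^2\|\xi\|^2}\le c_dh^{1-d}$. This gives
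$$\Big|\int\varphi\,d(\mu-\nu)\Big|\le2h\sqrt d+c_dh^{(1-d)/2}D^{d/2}\sqrt{\mathcal E(\mu,\nu)} .$$
Taking $h^{d+1}=D^d\mathcal E(\mu,\nu)$ and using Kantorovich duality proves (10).

#### C.1.2 Averaging Over Relocations

Let $\|\cdot\|_b$ be the Hilbert seminorm defined by $\|\Upsilon-\Upsilon'\|_b^2=\bar{\mathcal E}(\Upsilon,\Upsilon')$. Extend $\mathcal T^\pi$ linearly to signed measures, and put $\mathcal B=\mathrm{Id}-\mathcal T^\pi$ and $e=\Upsilon_z-\Upsilon_\pi$. Then $L=\|\mathcal Be\|_b^2$.

Relocating a particle at $x$ from $u$ to $v$ adds $\psi/K$ to $e$. Here $\psi$ equals $\delta_v-\delta_u$ at $x$ and zero elsewhere. Since $\mathcal E(\delta_u,\delta_v)=2\|u-v\|$, inequality (3) gives
$$\|\mathcal B\psi\|_b^2\le2\|\psi\|_b^2+2\|\mathcal T^\pi\psi\|_b^2\le4w(x)\|u-v\| .$$

For each $x$, draw $(u,v)$ from an optimal coupling of $\Upsilon_z(x)$ and $\Upsilon_\pi(x)$. The resulting relocation is feasible, and the expectations of $\psi$, summed over $x$, equal $-e$. So the change $\Delta L$ produced by the best relocation satisfies
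$$|\mathcal X|\,\Delta L\le-\frac{2L}K+\frac4{K^2}\sum_xw(x)\,\mathbb W_1\{\Upsilon_z(x),\Upsilon_\pi(x)\}. \tag{11}$$

#### C.1.3 Finalizing The Bound

Square (4) with $\eta=\sqrt{\mathcal E}$, apply Jensen's inequality, and use $wP^t\le2C_{\sup}b$. We obtain
$$\sum_xw(x)\,\mathcal E\{\Upsilon_z(x),\Upsilon_\pi(x)\}\le8\kappa_{\sup}L. \tag{12}$$
By (10), (12) and Jensen's inequality, the last term of (11) is at most $c_dK^{-2}(D^d\kappa_{\sup}L)^{1/(d+1)}$.

Choose $L_*=c_dD\kappa_{\sup}^{1/d}K^{-1-1/d}$ with a sufficiently large $c_d\ge1$. Then
$$L\ge L_*\quad\Longrightarrow\quad\Delta L\le-\frac L{|\mathcal X|K}.$$
If no relocation decreases $L$, it follows that $L\le L_*$. Initially $L\le2D$, while $L_*\ge D/K^2$. So the stated number of best relocations also gives $L\le L_*$. Both inaccuracy bounds now follow from (12), (10) and $b\le w$.

For optimality, take a state of weight $1/2$ that terminates with a reward uniform on a cube of diameter $D$. Any $K$ balls of radius $c_dDK^{-1/d}$ cover at most half of the cube when $c_d$ is small. Hence every $K$-particle approximation has $\mathbb W_1\ge c_dDK^{-1/d}$. By (10), every array in $\mathcal Z$ then has $\mathcal E\ge c_dDK^{-1-1/d}$ at this state. ∎

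### C.2 Proof Of Theorem 5.2

#### C.2.1 Upper Bounds

Write $\beta=\gamma^m$. Fix a local minimizer $z$, and let $\Phi(z')=\bar{\mathcal E}(\Upsilon_{z'},(\mathcal T^\pi)^m\Upsilon_z)$. This function is convex on ordered arrays, because their self-interaction is linear. The Cramér representation gives
$$|\mathcal E(\mu,\nu)-\mathcal E(\mu,\nu')|\le4\mathbb W_1(\nu,\nu'). \tag{13}$$

For $z^*\in\mathcal Q$, put $z_s=(1-s)z+sz^*$ and
$$\omega=\sum_x(bP^m)(x)\,\mathbb W_1\{\Upsilon_z(x),\Upsilon_{z^*}(x)\}\le D .$$
The Wasserstein distance between ordered arrays is the mean displacement of their particles. So for small $s>0$, inequalities (3) and (13) give
$$\Phi(z)=L^{(m)}(z)\le L^{(m)}(z_s)\le(1-s)\Phi(z)+s\Phi(z^*)+4\beta s\omega .$$
Therefore
$$\Phi(z)\le\Phi(z^*)+4\beta\omega. \tag{14}$$
The same two inequalities give $|\Phi(z')-\bar{\mathcal E}(\Upsilon_{z'},\Upsilon_\pi)|\le4\beta D$ for every $z'$. This proves (a).

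For (b), choose $\Upsilon_{z^*}=\Upsilon_\pi$. Write $E_0=\bar{\mathcal E}(\Upsilon_z,\Upsilon_\pi)$ and $r=\sqrt{C_m\beta}\le1/4$. By (3) and Jensen's inequality, $\Phi(z^*)\le r^2E_0$. The triangle inequality then gives $\Phi(z)\ge(1-r)^2E_0$.

Since $\mathbb W_1^2\le D\mathcal E/2$ on each interval, we also have $\omega^2\le C_mDE_0/2$. Substituting in (14),
$$E_0/2\le(1-2r)E_0\le4\beta\sqrt{C_mDE_0/2},$$
which proves (b).

#### C.2.2 A Realizable Model With A Spurious Minimum

Put $a=\beta D/2$ and $p=\lfloor\beta K/4\rfloor/K\in[\beta/8,\beta/4]$.

State $y$ terminates with reward $a$ with probability $1/2$. Otherwise it enters the chain $x_1\to\dots\to x_m\to\dagger$. All other rewards are zero, and all nonterminal intervals are $[0,D]$.

Give mass $1/4$ to each of $y$, $x_m$ and $\dagger$. Spread the remaining quarter evenly over $x_1,\dots,x_{m-1},\dagger$. Then $bP^m$ has mass $1/8$ at $x_m$ and $7/8$ at $\dagger$, so $C_m\le4$.

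For $\theta\in[0,D]$, define
$$\Upsilon_\theta(x_m)=(1-p)\delta_0+p\,\delta_\theta,\qquad\Upsilon_\theta(y)=\tfrac12\delta_0+\tfrac12\delta_{a+p^2\theta},$$
with $\delta_0$ at all other states. This is an affine segment of ordered $K$-particle arrays, and $\theta=0$ gives $\Upsilon_\pi$.

The only nonzero $m$-step residual functions are
$$g_{x_m}=-p\,\mathbf 1_{[0,\theta)},\qquad g_y=\tfrac p2\mathbf 1_{[0,\beta\theta)}-\tfrac12\mathbf 1_{[a,a+p^2\theta)} .$$
Hence
$$4L^{(m)}(\theta)=\frac{5+\beta}2\,p^2\theta-p\min\{(\beta\theta-a)_+,\,p^2\theta\}.$$

Let $\theta^\circ=a/(\beta-p^2)\in(D/2,D)$. On $(D/2,\theta^\circ)$, the slope of the right side is at most $3p^2-p\beta<0$. On $(\theta^\circ,D)$, it is at least $2p^2-p^3>0$. So $\theta^\circ$ is a strict interior local minimizer. The state $x_m$ alone contributes
$$\tfrac14\cdot2p^2\theta^\circ\ge\beta^2D/256$$
to its inaccuracy. This proves (c). ∎
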